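# The Number of Random Candidates and the Worst-Case Rate of Sequential Approximation with Optimal Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random strategy of *SAOCIF* adds a hidden unit by drawing $F$ candidates and keeping the one with the smallest error after all the coefficients are optimized. We show that increasing $F$ can slow down convergence by a power of the number $N$ of units. The results concern the expected squared error, for fixed $F$, in the worst case over noise-free targets that are bounded mixtures of hidden units. They hold up to logarithmic factors.

For families of units with $d$ parameters and smoothness $\beta$, sampled from a density bounded above and below, the exact worst-case rate is $N^{-1-\min\{a,(a+2)/F\}}$, where $a=2\beta/d$. The worst family may depend on $N$. Thus the rate obtained without selection is guaranteed on this class if and only if $F\leqslant1+d/\beta$. For the fixed family of axis-parallel threshold units, with an output bias and uniform inputs and thresholds, the exact rate is $N^{-\min\{2,\,3/2+2/F\}}$. Five candidates are then worse than one, whereas matching the residue gives $N^{-2}$ for every $F$.

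## 1 Introduction

A sequential algorithm builds a Feed-forward Neural Network one hidden unit at a time. The linear weights, or *coefficients*, can be obtained by least squares. The non-linear weights, or *frequencies*, require a search. In the *SAOCIF* algorithm [Romero and Alquézar 2006], a candidate frequency is scored by the error that remains when it is installed and all the coefficients are recomputed. The simplest search is the Random strategy, which draws $F$ candidates and keeps the best.

The number $F$ is usually regarded as a computational budget. Given the current network, an additional candidate can only improve the next step. With $F=1$ there is no selection at all, and the hidden layer is purely random. We ask whether the advantage of selection survives over many steps. *Is the best of $F$ candidates at least as good as a single candidate, in terms of the rate of convergence?*

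The answer depends on $F$. Consider a region of frequencies with probability $\varepsilon$. Without selection, it receives a hidden unit after about $1/\varepsilon$ steps. Suppose that its units are useful together, but that each of them alone scores below almost every other candidate. Then the region is used mainly when all $F$ candidates fall inside it, which takes about $1/\varepsilon^F$ steps. After $N$ steps, selection may have left a hole of probability $N^{-1/F}$.

We determine the cost of such holes. The targets are mixtures of hidden units with a bounded weight function, $F$ is fixed, and logarithmic factors are ignored.

1. For $\beta$-smooth families with $d$ parameters, sampled from a density bounded above and below, the expected squared error is at most $N^{-1-\min\{a,(a+2)/F\}}$, with $a=2\beta/d$. The exponent cannot be improved on this class.
2. For axis-parallel threshold units, with an output bias and uniform inputs and thresholds, the exact worst-case rate is $N^{-\min\{2,\,3/2+2/F\}}$.
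3. If $a\leqslant1$ and the norms of the units are bounded below, selection by matching the residue has rate $N^{-1-a}$ for every $F$. This covers the threshold units above.

Romero and Alquézar expected interacting frequencies to converge faster than matching the residue. By the last two results, the opposite can hold in the worst case with only five random candidates.

Section 2 reviews earlier work, and section 3 fixes the setting. The general rates are stated in section 4 and the rate for threshold units in section 5. Section 6 lists the questions that remain. The proofs are in the appendices.

## 2 Sequential Approximations

All the rates below refer to the squared error.

### 2.1 Exhaustive Selection

With an exhaustive search, the *SAOCIF* criterion is that of Orthogonal Least Squares [Chen et al. 1991], also called stepwise projection. It has rate $N^{-1}$ on the convex hull of a bounded family [Barron et al. 2008]. Its kernel version, $f/P$-greedy interpolation, is studied in [Wenzel et al. 2023].

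Matching the residue and then optimizing the coefficients gives the orthogonal greedy algorithm. For smooth families it has rate $N^{-1-a}$ [Siegel and Xu 2022, 2024; Li and Siegel 2024]. Those proofs need a unit whose correlation with the residue is nearly maximal. A fixed number of random candidates does not provide one.

### 2.2 Random Frequencies without Selection

For bounded mixtures, independent frequencies give the rate $N^{-1}$ [Rahimi and Recht 2008]. With a suitable sampling distribution, faster rates follow from the spectrum of the associated kernel [Bach 2017]. In Sobolev spaces, the quality of a set of points is governed by the sizes of its holes [Krieg and Sonnleitner 2024]. Our case $F=1$ belongs to this line of work and serves as the baseline.

### 2.3 Selection among Random Candidates

Choosing from a small random set was advocated in [Smola and Schölkopf 2000], because the best of a few dozen candidates is very likely to lie in a top quantile. Related schemes appear in [Huang and Chen 2008; Wang and Li 2017; Akhtar et al. 2026]. The randomized orthogonal greedy algorithm of [Xu and Xu 2024] retains optimal rates with candidate sets that grow with the network. We know of no earlier result that determines the exponent as a function of a fixed $F$.

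### 2.4 Related Ideas

The exponent $1/(F-1)$ in Proposition 1 also occurs when intervals are split by choosing the worst of several random points [Maillard and Paquette 2016]. Our determinant estimate is a local form of the volume arguments in [Siegel and Xu 2022; Li and Siegel 2024]. Greedy splitting is known to have difficulty with short or oscillating features [Fryzlewicz 2014; Klusowski 2019], and our lower bound for threshold units exploits this weakness.

## 3 Definition of the Setting and Algorithm

### 3.1 Definition

Let $H$ be a real Hilbert space. The space of frequencies $\Omega$ is a finite disjoint union of copies of $[0,1]^d$. Candidates are drawn from a probability measure $\pi$ whose density lies between $1/A$ and $A$, for some $A\geqslant1$. Every $\omega\in\Omega$ determines, measurably, a vector $v_\omega\in H$ with $\|v_\omega\|\leqslant A$.

**Definition.** Let $\beta>0$. The family is *$\beta$-smooth* if, for every dyadic cube $Q\subseteq\Omega$ of side $s$, there is an $H$-valued polynomial $p_Q$ of degree at most $\lceil\beta\rceil$ such that

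$$\sup_{\omega\in Q}\|v_\omega-p_Q(\omega)\|\leqslant As^\beta .$$

We put $a=2\beta/d$. The targets are the *bounded mixtures*

$$\mathcal B=\Big\{\int\rho(\omega)\,v_\omega\,d\pi(\omega)\;:\;|\rho|\leqslant1\Big\}.$$

**Remarks.**

1. Let the inputs have a bounded density on a bounded subset of $\mathbb R^I$, and let $H$ be the corresponding $L^2$ space. Consider the units $(\theta\cdot x+b)_+^k$ for an integer $k\geqslant0$, with $\theta$ uniform on the sphere and $b$ uniform on a bounded interval. Projecting the faces of a cube onto the sphere gives the setting above with $d=I$.

2. These units have $\beta=k+1/2$, as in [Siegel and Xu 2024]. Indeed, for the inputs $x$ at which $\theta\cdot x+b$ keeps its sign on $Q$, a Taylor polynomial of degree $k$ has error $O(s^{k+1})$. The other inputs lie in a slab of width $O(s)$, where the unit is $O(s^k)$ and can be replaced by zero.

### 3.2 Algorithm

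The algorithm is given in figure 1. The initial space $V_0$ is finite-dimensional. It may be $\{0\}$, or it may represent an output bias.

> **for** $j=0,\dots,N-1$
>
> - Draw $F$ independent candidates from $\pi$.
> - Let $\omega_{j+1}$ be the first candidate $\omega$ that minimizes $\operatorname{dist}(f,\,V_j+\mathbb Rv_\omega)$.
> - Set $V_{j+1}=V_j+\mathbb Rv_{\omega_{j+1}}$.

Figure 1: *SAOCIF* with the Random strategy and no tuning.

The residue $r_j$ is $f$ minus its orthogonal projection onto $V_j$. We define the squared distance and the *gain* of a candidate by

$$\delta_j(\omega)=\operatorname{dist}(v_\omega,V_j)^2,\qquad g_j(\omega)=\frac{\langle r_j,v_\omega\rangle^2}{\delta_j(\omega)},$$

with $g_j=0$ where $\delta_j=0$. Then $\|r_j\|^2-\|r_{j+1}\|^2=g_j(\omega_{j+1})$, so that *SAOCIF* keeps the largest gain. For $f\in\mathcal B$,

$$\|r_j\|^2=\langle r_j,f\rangle\leqslant\int|\langle r_j,v_\omega\rangle|\,d\pi=\int\sqrt{g_j\delta_j}\,d\pi. \tag{1}$$

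Put $\psi_j(g)=\pi\{g_j\leqslant g\}$. Given the first $j$ steps, the density of $\omega_{j+1}$ with respect to $\pi$ lies between

$$\psi_j(g_j(\omega))^{F-1}\quad\text{and}\quad F\,\psi_j(g_j(\omega))^{F-1}. \tag{2}$$

The lower bound counts only the event that the first candidate wins. The upper bound is a union bound.

### 3.3 Comparison with Matching the Residue

As in [Romero and Alquézar 2006], *OCMPR* denotes the scheme that keeps the first candidate maximizing $|\langle r_j,v_\omega\rangle|/\|v_\omega\|$ and then optimizes all the coefficients. It satisfies (1), and it satisfies (2) with this score in place of the gain. The two schemes coincide when $F=1$.

## 4 Rates in Hilbert Spaces

We write $X\lesssim Y$ for $X\leqslant CY$, and $X\lessapprox Y$ for $X\leqslant C(\log N)^CY$. The constants may depend on $F,d,\beta,A$, but not on $N\geqslant2$, the target or the particular family. We write $X\asymp Y$ when $X\lesssim Y\lesssim X$.

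The first result limits the holes that any selection rule can leave. A *dyadic volume* is a number $2^{-id}$ with $i\geqslant0$ an integer.

**Proposition 1.** Consider a $\beta$-smooth family and any rule that keeps one of the $F$ candidates at every step. Given $q>0$, there is a constant $C_0$ with the following property. For $1\leqslant n\leqslant N$, put $h=C_0(\log N)/n$. There is an event $G_n$, determined by the first $n$ steps and of probability at least $1-N^{-q}$, on which:

(Pa) For every dyadic volume $L\geqslant h$, the number $m_L$ of dyadic cubes of volume $L$ containing none of $\omega_1,\dots,\omega_n$ satisfies $m_L=0$ or $(m_LL)^F<m_Lh$.

Now let $n=\lfloor N/2\rfloor$, with $N$ large, and put $\eta(L)=(h/L)^{1/(F-1)}$ if $F\geqslant2$. There is a set $\mathcal L$ of $O(\log N)$ volumes with $h\leqslant L\lesssim h^{1/F}$, which is empty if $F=1$. For $j\geqslant n$ and $L\in\mathcal L$ there are sets $S_j(L)\subseteq\Omega$, determined by the first $j$ steps, such that on $G_n$:

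(Pb) $\pi(S_j(L))\lesssim\eta(L)$ and $\delta_j\lesssim L^a$ on $S_j(L)$. Outside these sets, $\delta_j\lesssim h^a$.

(Pc) The number of $j\geqslant n$ with $\omega_{j+1}\in S_j(L)$ is $\lessapprox\eta(L)/L$.

The proof is given in Appendix A.

**Theorem 1.** Fix $F\geqslant1$, $d\geqslant1$ and $\beta>0$, in the setting of section 3.

(Ta) For every $\beta$-smooth family and every $f\in\mathcal B$, *SAOCIF* satisfies

$$\mathbb E\|r_N\|^2\lessapprox N^{-1-\min\{a,\,(a+2)/F\}}.$$

(Tb) For every large $N$ there are a $\beta$-smooth family, with $A=1$ and $V_0=\{0\}$, and a target $f\in\mathcal B$ for which *SAOCIF* satisfies

$$\mathbb E\|r_N\|^2\gtrsim N^{-1-\min\{a,\,(a+2)/F\}}.$$

(Tc) For a $\beta$-smooth family with $a\leqslant1$ and $\|v_\omega\|\geqslant1/A$, *OCMPR* satisfies $\mathbb E\|r_N\|^2\lessapprox N^{-1-a}$ for every $f\in\mathcal B$.

The proof is given in Appendix B.

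Hence *SAOCIF* keeps the exponent $1+a$ on the whole class exactly when $F\leqslant1+2/a=1+d/\beta$. Beyond this value the exponent decreases towards $1$, which is what one obtains without any smoothness.

For the networks of section 3.1, (Ta) guarantees the rate $N^{-1-(2k+1)/I}$, up to logarithms, whenever

$$F\leqslant1+\frac{2I}{2k+1}.$$

The loss is easy to avoid. If every second step accepts its first candidate, then $V_N$ contains $\lfloor N/2\rfloor$ independent units. The bound for $F=1$ then applies, whatever is done in the other steps.

## 5 Threshold Units

The families in (Tb) are built for the purpose. We now show that the loss also occurs for a standard family that does not depend on $N$.

Let $H=L^2([0,1]^I)$ and let $V_0$ be the constants. The frequency $(i,t)$ is uniform on $\{1,\dots,I\}\times[0,1]$, and its unit is $\frac12\operatorname{sign}(x_i-t)$. Here $d=1$, $\beta=1/2$ and $a=1$. Up to additive constants, $\mathcal B$ consists of the functions $\sum_if_i(x_i)$ in which every $f_i$ is 1-Lipschitz.

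**Theorem 2.** Fix $I\geqslant1$ and $F\geqslant1$, and put $b=\min\{2,\,3/2+2/F\}$. For these units, *SAOCIF* satisfies

$$N^{-b}\lessapprox\sup_{f\in\mathcal B}\mathbb E\|r_N\|^2\lessapprox N^{-b}.$$

The proof is given in Appendix C.

Table 1 compares this exponent with that of *OCMPR*, which follows from (Tc) and is attained on a linear target.

| $F$ | 1 to 4 | 5 | 10 | 20 | 200 |
|---|---|---|---|---|---|
| *SAOCIF* | 2 | 1.9 | 1.7 | 1.6 | 1.51 |
| *OCMPR* | 2 | 2 | 2 | 2 | 2 |

Table 1: Worst-case exponents of the expected squared error for threshold units. Larger is better.

The difficult target is a ramp with a short flat part, on which there is a small ripple. The ramp keeps offering gains larger than those of the ripple. The algorithm therefore goes on refining the ramp long after the ripple has become the main source of error.

## 6 Conclusions and Future Work

The number of candidates affects the worst-case exponent of the Random strategy. We have found this exponent for the class of smooth families and for axis-parallel threshold units. In both cases it is constant up to a critical number of candidates and decreases afterwards.

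These are asymptotic statements about noise-free approximation. The constants depend on $F$, and the worst target depends on $N$. The results are therefore compatible with the benefits of selection observed on particular data sets.

For a given family, the critical number may exceed the general guarantee: it is 4 in Theorem 2, whereas (Ta) guarantees 3. We have not determined it for ReLU units or for oblique threshold units. The case in which $F$ grows with $N$ also remains open.

## Appendix A

(Pa) Fix $m\geqslant1$ dyadic cubes of volume $L\geqslant h$ with $(mL)^F\geqslant mh$. If all the candidates of one step fall in their union, then some cube receives a frequency. Hence all $m$ cubes remain empty with probability at most

$$\exp\big(-n(mL/A)^F\big)\leqslant N^{-C_0m/A^F}.$$

The volume of $\Omega$ is at most $A$, and $L\geqslant1/N$ if $C_0\geqslant2$. So there are at most $(AN)^m$ choices of the cubes. Summing over $m$ and the $O(\log N)$ values of $L$ gives at most $N^{-q}$, if $C_0$ is large.

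Let $G_n$ be the event that (Pa) holds. On this event $m_L=0$ for $L\geqslant h^{1/F}$, and $m_LL\leqslant\eta(L)$ if $F\geqslant2$.

(Pb) By Markov's inequality for polynomials, there is a power of two $K$, depending only on $d$ and $\beta$, with the following property. If a set meets each of the $K^d$ equal subcubes of a cube $Q$, then every real polynomial of degree at most $\lceil\beta\rceil$ is bounded on $Q$ by twice its largest absolute value on that set. Call $Q$ *full* if $\{\omega_1,\dots,\omega_n\}$ meets all these subcubes.

Let $Q$ be a full dyadic cube of volume $L$, and put $\tau=AL^{a/2}$. Let $u$ be a unit vector orthogonal to $V_j$, with $j\geqslant n$. Then $|\langle u,p_Q\rangle|\leqslant\tau$ at the selected frequencies in $Q$. Hence $|\langle u,p_Q\rangle|\leqslant2\tau$ and $|\langle u,v_\omega\rangle|\leqslant3\tau$ on $Q$. Therefore $\delta_j\leqslant9A^2L^a$ on $Q$.

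Let $\mathcal L$ be the set of dyadic volumes with $K^dh\leqslant L<K^dh^{1/F}$, and put

$$S_j(L)=\big\{\omega:\;16A^2L^a<\delta_j(\omega)\leqslant16A^2(2^dL)^a\big\}.$$

This set is covered by the cubes of volume $L$ that are not full. Their number is at most $m_{L/K^d}\lesssim\eta(L)/L$, which gives the bound on $\pi(S_j(L))$.

For large $N$ there is a smallest dyadic volume $L_1\geqslant K^dh^{1/F}$. Every cube of that volume is full, so $\delta_j\leqslant9A^2L_1^a$ everywhere. Consequently $\delta_j\lesssim h^a$ outside the sets $S_j(L)$.

(Pc) Fix a cube $Q$ of volume $L$. Suppose that $m$ frequencies in $Q$ have $\delta_j>16\tau^2$ at the moments when they are selected. The Gram determinant of their vectors is then at least $(16\tau^2)^m$.

These vectors lie within $\tau$ of the span of the coefficients of $p_Q$, whose dimension is at most some $D=D(d,\beta)$. Thus the $D$ largest eigenvalues of the Gram matrix are at most $mA^2$, and the others sum to at most $m\tau^2$. If $m\geqslant2D$, the arithmetic-geometric mean inequality gives

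$$(16\tau^2)^m\leqslant(mA^2)^D(2\tau^2)^{m-D}.$$

Hence $8^m\leqslant(mL^{-a})^D$, and $m\lesssim\log N$. Summing over the cubes that are not full finishes the proof. $\square$

## Appendix B

We may assume that $N$ is large. Let $n=\lfloor N/2\rfloor$ and $G=G_n$, with $q=1+a$. Since $\|f\|\leqslant A$, the complement of $G$ contributes $O(N^{-1-a})$ to the expected squared error. Denote by $\mathbb E_j$ the expectation given the first $j$ steps, and put

$$\Gamma_j=\mathbb E_j\,g_j(\omega_{j+1}),\qquad\Delta_j=\mathbb E_j\,\delta_j(\omega_{j+1}),\qquad e_j=\mathbb E\big[\|r_j\|^2\mathbf 1_G\big].$$

Then $\mathbb E[\Gamma_j\mathbf 1_G]=e_j-e_{j+1}$ for $j\geqslant n$.

(Ta) Put $W=h^{\min\{a,(a+2)/F\}}$. If $F\geqslant2$, the function $\eta(L)^2L^a$ is a multiple of a power of $L$. It equals $h^a$ at $L=h$ and $h^{(a+2)/F}$ at $L=h^{1/F}$. It is therefore $\lesssim W$ on $\mathcal L$. By (Pb), on $G$,

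$$\int\sqrt{\delta_j}\,d\pi\lesssim h^{a/2}+\sum_{L\in\mathcal L}\eta(L)L^{a/2}\lessapprox\sqrt W. \tag{3}$$

By (Pb) and (Pc),

$$\sum_{j=n}^{N-1}\mathbb E[\Delta_j\mathbf 1_G]\lessapprox Nh^a+\sum_{L\in\mathcal L}\eta(L)L^{a-1}\lessapprox NW. \tag{4}$$

The last step uses $1/L\leqslant\eta(L)/h\leqslant N\eta(L)$. If $a\leqslant1$, we also have $\eta(L)L^{a-1}\leqslant h^{a-1}$, so that

$$\sum_{j=n}^{N-1}\mathbb E[\Delta_j\mathbf 1_G]\lessapprox Nh^a. \tag{5}$$

These three bounds hold for every selection rule.

For *SAOCIF*, $\Gamma_j\geqslant\int g_j\,d\pi$. Let $\mu$ be a median of $g_j$ and let $T=\{g_j\geqslant\mu\}$. Then $\mu\leqslant2\Gamma_j$. By (2), the density of $\omega_{j+1}$ is at least $2^{1-F}$ on $T$, so $\int_T\delta_j\,d\pi\leqslant2^{F-1}\Delta_j$. We split the integral in (1) and apply the Cauchy–Schwarz inequality on $T$. On $G$, by (3),

$$\|r_j\|^2\leqslant\sqrt{2\Gamma_j}\int\sqrt{\delta_j}\,d\pi+\sqrt{2^{F-1}\Gamma_j\Delta_j}\lessapprox\sqrt{\Gamma_j(W+\Delta_j)}.$$

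Put $w_j=W+\mathbb E[\Delta_j\mathbf 1_G]$. Taking expectations and using Cauchy–Schwarz again,

$$e_j^2\lessapprox(e_j-e_{j+1})\,w_j .$$

If $e_N>0$, it follows from this and (4) that

$$\frac1{e_N}\geqslant\sum_{j=n}^{N-1}\frac{e_j-e_{j+1}}{e_j^2}\gtrapprox\sum_{j=n}^{N-1}\frac1{w_j}\geqslant\frac{(N-n)^2}{\sum_jw_j}\gtrapprox\frac NW. \tag{6}$$

This proves (Ta).

(Tb) Let $\pi$ be uniform on $\Omega=[0,1]^d$. Fix $\chi\in C^\infty(\mathbb R^d)$, positive in the open unit cube and zero outside it. Let $\chi_Q$ be its rescaling to a cube $Q$ of side $s_Q$. Given a finite partition into dyadic cubes and vectors with $\|u_Q\|\leqslant2$, put

$$v_\omega=c\sum_Qs_Q^\beta\,\chi_Q(\omega)\,u_Q .$$

For a small $c=c(d,\beta)>0$, this family is $\beta$-smooth with $A=1$. Indeed, a dyadic cube either lies in one cube of the partition, where we use a Taylor polynomial, or is a union of such cubes, where we use the zero polynomial.

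First take $M\asymp N$ equal cubes, with $M\geqslant2N$, orthonormal vectors $u_Q$, and $\rho=1$. Any $N$ units miss at least $M/2$ coordinates of $f$, each of size $\asymp M^{-1-a/2}$. This gives $\|r_N\|^2\gtrsim N^{-1-a}$.

For the other exponent, let $\varepsilon$ be the largest dyadic volume not exceeding $N^{-1/F}/4$. Take two cubes $Q_+,Q_-$ of volume $\varepsilon$, and partition the rest into cubes $Q_i$ of volume at most $N^{-3}$. With orthonormal vectors $z,y_0,y_1,\dots$, put

$$u_{Q_\pm}=\pm y_0+\frac{z}{2\sqrt N},\qquad u_{Q_i}=y_i+\frac{z}{\sqrt N}\quad(i\geqslant1).$$

Let $\rho$ be the indicator of $Q_+\cup Q_-$. Then $f=\alpha z$, with $\alpha^2\asymp\varepsilon^{a+2}/N$.

Some step has all its candidates in $Q_+\cup Q_-$ with probability at most $N(2\varepsilon)^F\leqslant1/2$. Two of the $NF$ candidates share a cube $Q_i$ with probability at most $F^2/N$. For large $N$, neither happens with probability at least $1/3$. Assume this.

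Suppose that the first $j$ selected frequencies lie in cubes $Q_i$. Then $s:=\operatorname{dist}(z,V_j)^2=(1+j/N)^{-1}$. Almost surely, every new candidate is a positive multiple of a vector $y+\kappa z$, where $y$ is a unit vector orthogonal to $z$ and $V_j$. Its gain is

$$\frac{\alpha^2\kappa^2s^2}{1+\kappa^2s},$$

which is strictly increasing in $\kappa>0$. So the next frequency also lies in a cube $Q_i$. By induction, $\|r_N\|^2=\alpha^2/2\asymp N^{-1-(a+2)/F}$. The larger of the two lower bounds proves (Tb).

(Tc) Let $T$ be the set where the *OCMPR* score is at least a median of that score. This set carries at least half of the integral of the score, and the density of $\omega_{j+1}$ is at least $2^{1-F}$ on it. Since $1/A\leqslant\|v_\omega\|\leqslant A$, inequality (1) gives

$$\|r_j\|^2\leqslant2A^2\int_T\sqrt{g_j\delta_j}\,d\pi\leqslant2^FA^2\sqrt{\Gamma_j\Delta_j}.$$

Now repeat (6) with $h^a$ in place of $W$, using (5). $\square$

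## Appendix C

### C.1 Cells

The selected thresholds cut the $I$ copies of $[0,1]$ into *cells*. Centered functions of different variables are orthogonal. Hence the residue is obtained by subtracting from every component $f_i$ its mean on each cell. We identify a frequency with its threshold $t$. If $t$ lies in the cell $(u,u')$, and $r$ denotes the residue on that cell, then

$$\langle r_j,v_t\rangle=\int_t^{u'}r=-\int_u^tr,\qquad\delta_j(t)=\frac{(t-u)(u'-t)}{u'-u}. \tag{7}$$

Let $s$ be the distance from $t$ to the nearer end of its cell. Then $\delta_j(t)\geqslant s/2$, and so

$$g_j(t)\leqslant2s\,\big(\operatorname{osc}_{(u,u')}f_i\big)^2, \tag{8}$$

where $\operatorname{osc}$ is the supremum minus the infimum.

Put $h'=2\cdot4^Fh$. On $G_n$, the cells of length at most $h'$ have probability at least $1/2$ at every time $j\geqslant n$. This is trivial if $h'\geqslant1$. Otherwise, take a dyadic $L\in[h'/8,h'/4]$. Empty dyadic intervals of length $L$ cover at least half of every longer cell, and their total length is at most $1/4$ by (Pa).

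By (8), a fraction $\theta$ of each short cell has gain at most $\theta h'^3$. Therefore, on $G_n$,

$$\psi_j(\theta h'^3)\geqslant\theta/2\qquad(j\geqslant n,\ 0\leqslant\theta\leqslant1). \tag{9}$$

### C.2 Upper Bound

We use the notation of Appendix B, with $a=1$, and work on $G$. Put $\theta_j=\min\{1,g_j/h'^3\}$. By (2) and (9), the density of $\omega_{j+1}$ is at least $(\theta_j/2)^{F-1}$. We split the integral in (1) into three parts.

The set $\{\theta_j=1\}$ contributes $\lesssim\sqrt{\Gamma_j\Delta_j}$, as the set $T$ did in (Ta).

The points with $\theta_j<1$ outside all the sets $S_j(L)$ contribute $\lesssim h^2$.

At the remaining points of $S_j(L)$ we have $F\geqslant2$ and, writing $\eta=\eta(L)$,

$$\sqrt{g_j\delta_j}\lesssim h^{3/2}L^{1/2}\theta_j^{1/2}\leqslant h^{3/2}L^{1/2}\eta^{1/2}\big(1+(\theta_j/\eta)^{F-1}\big).$$

Let $P_j(L)$ be the conditional probability that $\omega_{j+1}\in S_j(L)$. Since $\eta^{1-F}=L/h$, these points contribute

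$$\lesssim h^{3/2}L^{1/2}\eta^{1/2}\Big(\eta+\frac Lh\,P_j(L)\Big).$$

By (Pc), the average of $\mathbb E[P_j(L)\mathbf 1_G]$ over $n\leqslant j<N$ is $\lessapprox\eta/(NL)$. The average expected contribution is thus $\lessapprox h^{3/2}L^{1/2}\eta^{3/2}$. This expression equals $h^2$ at $L=h$ and $h^{3/2+2/F}$ at $L=h^{1/F}$, so it is $\lesssim h^b$ on $\mathcal L$.

Put $E_j=\mathbb E\|r_j\|^2$. The average of $\mathbb E\Gamma_j$ is $\lesssim E_n/N$. By (5), the average of $\mathbb E[\Delta_j\mathbf 1_G]$ is $\lessapprox1/N$. Since the errors decrease, averaging (1) gives

$$E_N\lessapprox N^{-b}+N^{-1}\sqrt{E_n}.$$

As $b\leqslant2$, this implies $E_N\leqslant E_n/20+C(\log N)^CN^{-b}$. Finally $(N/n)^b\leqslant9$, and induction on $N$ gives $E_N\lessapprox N^{-b}$.

### C.3 Lower Bound

For $f(x)=x_1$, any $N$ thresholds leave a squared error of at least $1/(12(N+1)^2)$. This settles $F\leqslant4$. Let $F\geqslant5$, let $N$ be large, and put

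$$\varepsilon=N^{-1/F},\qquad g_*=\varepsilon N^{-3},\qquad f^0(x)=(x_1-\varepsilon)_++x_2+\dots+x_I .$$

Let $Z$ be the interval $[0,\varepsilon]$ in the first copy of $[0,1]$, and call the rest of $\Omega$ the *ramp*. We first study the run on $f^0$, and $g_j$ always refers to this run. Put $\bar\psi_j(g)=\pi(Z\cup\{g_j\leqslant g\})$.

On every cell, $t\mapsto\langle r_j,v_t\rangle$ is concave and vanishes at both ends. Its second derivative is $-1$ on the ramp. If $(u,u')$ is the part of a cell in the ramp, this function is therefore at least $(t-u)(u'-t)/2$ there. By (7),

$$g_j(t)\geqslant\tfrac14(t-u)^2(u'-t). \tag{10}$$

If the whole cell lies in the ramp, then

$$g_j(t)=\tfrac14(t-u)(u'-t)(u'-u). \tag{11}$$

There are at most $j+I$ cells, so (10) gives

$$\bar\psi_j(g)\lesssim\varepsilon+(j+1)g^{1/3}. \tag{12}$$

Finally, let $t\in Z$ with $t\leqslant\varepsilon/2$. If its cell $(u,u')$ meets the ramp in a length $p$, the mean of the first component on the cell is $p^2/(2(u'-u))$. Hence

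$$g_j(t)=\frac{p^4(t-u)}{4(u'-u)(u'-t)}\leqslant\frac{p^4}{2\varepsilon}. \tag{13}$$

**Step 1: the ramp has no long gaps.** Put $\lambda_j=C_1(\log N)/(j+1)$. Let $A_j$ be the event that, at time $j$, every cell meets the ramp in a length at most $\lambda_j$. We claim that, for a large constant $C_1$, all the $A_j$ with $j<N$ hold with probability $1-o(1)$.

If $\lambda_j\geqslant1$, there is nothing to prove. Otherwise, use $G_n$ with $n=\lfloor j/2\rfloor$ and $q=3$. Fix an interval of length $\lambda_j/2$ in the ramp. While it contains no threshold, (10) shows that its middle half has gain at least $\lambda_j^3/2048$. This exceeds $h'^3$ if $C_1$ is large.

By (2) and (9), on $G_n$ every later step places a threshold in this empty interval with conditional probability $\gtrsim\lambda_j$. So the probability that $G_n$ holds and the interval is still empty at time $j$ is at most $N^{-3}$, if $C_1$ is large. There is a grid of $O(N)$ such intervals such that every ramp interval longer than $\lambda_j$ contains one of them. A union bound over the grid and over $j$ proves the claim.

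**Step 2: small gains are rare.** Let $Y_\ell$ count the $j<N$ for which $A_j$ holds and $\omega_{j+1}$ lies within $\ell$ of an end of its cell. Such frequencies have probability $\lesssim(j+1)\ell$. By (8), their gain is at most $2\ell\lambda_j^2$ on $A_j$. Since $F-1\geqslant3$, (2) and (12) give

$$\mathbb EY_\ell\lesssim\sum_{j<N}(j+1)\ell\,\big(\varepsilon^3+(j+1)^3\ell\lambda_j^2\big)\lessapprox N^2\ell\varepsilon+N^3\ell^2 .$$

Suppose that all the $A_j$ hold. Then there are never more than $2Y_\ell+I$ cells of length at most $\ell$. By (11), a cell of length $\ell$ contained in the ramp contributes $\lesssim\min\{\ell,g_*/\ell^2\}$ to $\bar\psi_j(4g_*)$. By (10), the ramp part of the cell containing the end of $Z$ contributes $\lesssim g_*^{1/3}\leqslant\varepsilon$. Therefore, for all $j<N$ simultaneously,

$$\bar\psi_j(4g_*)\lesssim\varepsilon+\sum_\ell(Y_\ell+1)\frac{g_*}{\ell^2},$$

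where $\ell$ runs over the powers of two in $[g_*^{1/3},1]$. The expectation of the right side is

$$\lessapprox\varepsilon+N^2\varepsilon g_*^{2/3}+N^3g_*+g_*^{1/3}\lesssim\varepsilon .$$

Let $B_j$ be the event that $A_j$ holds and $\bar\psi_j(4g_*)\leqslant(\log N)^{C_2}\varepsilon$. It is determined by the first $j$ steps. By Markov's inequality, for a large constant $C_2$, all the $B_j$ with $j<N$ hold with probability at least $0.8$.

**Step 3: adding a ripple.** Put $w=\varepsilon(\log N)^{-C_3}\leqslant\varepsilon/2$ and $\sigma=(wg_*/32)^{1/4}$, with $C_3>0$ to be chosen. Note that $\sigma/w\to0$. Define

$$\Phi(t)=\sigma^2\Big(1-\cos\frac{t-w/4}{\sigma}\Big)$$

on as many whole periods, starting at $w/4$, as fit in $[w/4,3w/4]$. Put $\Phi=0$ elsewhere. Let $f^1(x)=-\Phi'(x_1)$ and $f=f^0+f^1$. Since $|\Phi''|\leqslant1$ and $\Phi$ is supported in $Z$, the function $f$ belongs to $\mathcal B$ up to a constant. Moreover,

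$$\|f^1\|^2\asymp w\sigma^2\gtrapprox\varepsilon^2N^{-3/2}=N^{-3/2-2/F}. \tag{14}$$

Run the algorithm on $f$ and on $f^0$ with the same candidates. Let $J=(0,w)\subseteq Z$. The function $f^1$ is orthogonal to the constants and to all the units with frequency outside $J$, while $\langle f^1,v_t\rangle=\Phi(t)$ for $t\in J$. Thus, until one of the runs selects a frequency in $J$, their residues differ by $f^1$, their gains agree outside $J$, and they select the same frequencies.

During that time $\delta_j\geqslant w/8$ on the support of $\Phi$, so $\Phi^2/\delta_j\leqslant g_*$. By (13), on $B_j$ the gain of any $t\in J$ in either run is at most

$$\gamma_j=4\max\{\lambda_j^4/\varepsilon,\ g_*\}.$$

For step $j+1$ to be the first selection in $J$, one candidate must lie in $J$, and all the others must lie in $Z\cup\{g_j\leqslant\gamma_j\}$. On $B_j$, by (12) and $F-1\geqslant3$, this has conditional probability at most

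$$Fw\,\bar\psi_j(\gamma_j)^{F-1}\lessapprox w\Big(\varepsilon^{F-1}+\frac{(j+1)^3\lambda_j^4}{\varepsilon}\Big)\lessapprox w\Big(\varepsilon^{F-1}+\frac1{(j+1)\varepsilon}\Big).$$

Since $N\varepsilon^F=1$, the sum over $j<N$ is $\lessapprox w/\varepsilon$, with constants that do not depend on $C_3$. Choose $C_3$ so that this sum is at most $0.1$ for large $N$.

With probability at least $0.7$, neither run selects a frequency in $J$. The final residue of $f$ is then that of $f^0$ plus $f^1$. These two terms are orthogonal, because $f^1$ has mean zero and the first component of the residue of $f^0$ is constant on $J$. Hence the run on $f$ satisfies $\mathbb E\|r_N\|^2\geqslant0.7\,\|f^1\|^2$, and (14) finishes the proof. $\square$
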